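# HOW MANY REPLICAS DOES WEIGHTED ENSEMBLE NEED? PRE-SELECTED BINS ON A ONE-DIMENSIONAL BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many replicas weighted ensemble (WE) needs to beat naive sampling by an exponential factor, when the bins are selected in advance and the allocation is arbitrary. We study a nearest-neighbor chain that climbs a uniformly steep barrier of length $L$ and is recycled at the top, so that its steady-state flux $J$ is exponentially small in $L$. We allow at most $N$ replicas, bins that are intervals, and resampling that is independent across bins and symmetric in equally weighted replicas. For fixed $\gamma>0$ and large $L$, an asymptotic variance below $J^{1+\gamma}$ then requires $N\ge c\log L$. It requires $N\ge \exp(c\sqrt{\log L})$ for bins of equal width, and $N\ge c\sqrt{L/\log L}$ for single-point bins. Conversely, $O(\log^3L)$ replicas give an asymptotic variance of at most $J^{2-\gamma}$, using explicit bins whose boundaries form a discrete fat Cantor set. At that population size these bins are exponentially better than every uniform grid, whatever allocation the grid uses.

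**Key words.** weighted ensemble, resampling, rare events, mean first passage time, variance lower bounds, bin design

**AMS subject classifications.** 65C05, 65C40, 60F10, 60J10

## 1. Introduction

Weighted ensemble (WE) [11] estimates averages of a Markov chain from a population of weighted replicas, which are periodically resampled inside bins. Aristoff and Zuckerman [4], building on [1], derived a rule for allocating replicas among pre-selected bins. They showed that single-point bins have no variance from selection, and they proposed searching over the bins to reduce the variance further.

Their algorithm has a constraint that the derivation of the rule leaves aside: every occupied bin must keep a replica. A replica that slides back down a barrier therefore cannot be discarded until it shares a bin with another one. This article asks what that constraint costs. *With the best bins and the best allocation, how many replicas are needed for an exponential gain over naive sampling, and what do good bins look like?*

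We answer for interval bins and symmetric resampling on a monotone one-dimensional barrier of length $L$. The number is polylogarithmic: at least $c\log L$ and at most $C\log^3L$. No uniform grid works with polylogarithmically many replicas, and single-point bins need nearly $\sqrt L$ or more. Our construction starts from single-point bins and erases a small fraction of the boundaries, creating wide bins at every scale.

The closest earlier result is due to Webber, Aristoff and Simpson [13]. They proved a lower bound on the asymptotic variance of WE for every $N$, and showed that fine bins approach it as $N\to\infty$; see also [2]. In our setting their bound is at most $CL^2J^2/N$, where $J$ is the flux. Ours is $J^{1+o(1)}$ below the thresholds just described. The review [3] computes the exponential gain available on one-dimensional barriers as $N\to\infty$. The bins it recommends have asymptotically equal widths on the barrier when the diffusivity is constant and the temperature is low. These works do not determine how large $N$ must be.

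Large deviations of other splitting methods are studied in [7, 8, 9]. A small population is not in itself an obstacle to an exponential gain: idealized adaptive multilevel splitting with $N$ particles estimates a probability $p$ with second moment $p^{2-1/N}$ [10].

Three ideas below have precedents. We follow a size-biased line of descent, as in [12]. Our upper bound uses superharmonic importance functions, in the spirit of [9]. The doubling argument for equal widths is analogous to bounds for reversible pebbling [5, 6], where the scale $\exp(c\sqrt{\log L})$ also appears.

Section 2 sketches the algorithm and constructs the bins. Section 3 gives the precise assumptions on resampling. The results are stated in Section 4 and proved in Section 5.

## 2. Algorithm

Fix $\kappa\in(0,1/4]$ and numbers $p_x\in[\kappa,\frac12-\kappa]$ for $0\le x\le L$, and put $q_x=1-p_x$. The kernel $K$ on $\{0,\dots,L\}$ moves from $x<L$ to $x+1$ with probability $p_x$, and otherwise to $\max(x-1,0)$. From $L$ it moves to $0$; we call this *recycling*. Let $\mu$ be the stationary distribution. We want to estimate $J=\mu(L)$, which determines the mean first passage time $1/J-1$ from $0$ to $L$.

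### 2.1. Algorithm sketch

**Algorithm 1** (WE with pre-selected bins). Partition $\{0,\dots,L\}$ into intervals, numbered $r=0,1,\dots$ from the left. Start with at most $N$ particles, whose weights are positive and sum to $1$. In generation $t$:

- *Selection.* Let $\omega_t(r)$ be the weight in bin $r$. Assign each occupied bin a number $N_t(r)\ge1$, with $\sum_rN_t(r)\le N$. Resample $N_t(r)$ children from its particles in proportion to their weights, and give each child weight $\omega_t(r)/N_t(r)$.
- *Mutation.* Move the children independently by $K$.

In [4] the population is exactly $N$. We allow some of the $N$ replicas to be idle. Our lower bounds thus cover both conventions, while our upper bound uses this freedom.

### 2.2. The bins and the value function

Let $\alpha\in(0,1/2)$, and set
$$\ell=\lceil\log_2L\rceil,\qquad m=\lceil\log_2(\ell/\alpha)\rceil .$$
For $0\le x<L$ we use the following rule:
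$$x\text{ and }x+1\text{ share a bin}\iff\text{the $\ell$-digit binary expansion of $x$ has $m$ consecutive zeros.}\tag{1}$$
This erases at most $\ell2^{\ell-m}\le2\alpha L$ of the boundaries between sites. It also has the following property. For $m\le i\le\ell$ and each multiple $z$ of $2^i$,
$$\text{the sites in }[z,z+2^{i-m}]\text{ belong to one bin.}\tag{2}$$

With $a_r$ the leftmost site of bin $r$, define the value function
$$v(r)=\prod_{k=1}^r q_{a_k}/p_{a_k}.$$

### 2.3. Particle allocation

We allocate in proportion to weight times value, as in [4], but with a bounded budget $n$ per generation.

**Algorithm 2.** Run Algorithm 1 with the bins (1) and multinomial resampling. Call generation $t$ *crowded* if more than $N-n$ bins are occupied. Put $n_t=1$ in that case and $n_t=n$ otherwise, and allocate
$$N_t(r)=\left\lceil n_t\,\frac{\omega_t(r)v(r)}{\sum_{r'}\omega_t(r')v(r')}\right\rceil .\tag{3}$$

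This uses at most $N$ children. Summing over occupied bins,
$$\sum_r\big(N_t(r)-1\big)\le n.\tag{4}$$

## 3. Mathematical framework

Write $\xi_t^j$ and $\omega_t^j$ for the positions and weights before the $t$-th selection, and put $\eta_t(g)=\sum_j\omega_t^jg(\xi_t^j)$. The allocation may depend on the whole history and on extra randomness. Let $\mathcal F_t$ contain the history up to and including the $t$-th allocation. A *line* is a sequence of particles in consecutive generations, each descended from the one before.

Positive constants $c,C$ depend only on $\kappa$ unless we say otherwise, and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

### 3.1. Resampling

Let $C_t^j$ be the number of children of particle $j$. Conditionally on $\mathcal F_t$, we assume the following.

- **(R1)** In bin $r$, the $C_t^j$ sum to $N_t(r)$ and have means $N_t(r)\omega_t^j/\omega_t(r)$.
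- **(R2)** Different bins are resampled independently.
- **(R3)** Permuting parents of equal weight in a bin does not change the joint law of the $C_t^j$.

Multinomial and residual resampling satisfy these assumptions. So does the systematic resampling of [4], if the parents in each bin are first put in random order.

### 3.2. Asymptotic variance

The WE estimate of $J$ is $\theta_T=T^{-1}\sum_{t=1}^T\eta_t(\mathbb 1_{\{L\}})$. We set
$$\underline\sigma^2=\liminf_{T\to\infty}T\operatorname{Var}\theta_T,\qquad \overline\sigma^2=\limsup_{T\to\infty}T\operatorname{Var}\theta_T .$$
We will see that $\log(1/J)\asymp L$, and that naive sampling has asymptotic variance of order $J/N$.

## 4. Main results: mean first passage time computation

### 4.1. Gain over naive sampling

**Theorem 3.** *Let $L$ be sufficiently large and $2\le N\le L$. Every instance of Algorithm 1 satisfying* (R1)–(R3) *has $\underline\sigma^2\ge J^{1+\epsilon}$, where we may take:*

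*(i) $\epsilon=C\sqrt{N/\log L}$, for any partition into intervals;*

*(ii) $\epsilon=CN^2L^{-c/\log N}$, if the bins have equal width, the last being allowed to be shorter;*

*(iii) $\epsilon=C(N^2L^{-1}\log L)^{1/6}$, if every bin is a single point.*

**Theorem 4.** *For every $\gamma>0$ there are $\alpha,n,A$, depending only on $\gamma$ and $\kappa$, such that Algorithm 2 with $N=\lceil A\log^3L\rceil$ has $\overline\sigma^2\le J^{2-\gamma}$ for all sufficiently large $L$.*

### 4.2. Bin choice

In part (ii), $\epsilon\to0$ whenever $\log N$ is below a small multiple of $\sqrt{\log L}$. So with the population of Theorem 4, every uniform grid has variance at least $J^{1+o(1)}$, while the bins (1) reach $J^{2-\gamma}$.

Informally, a climbing replica can lose weight only by leaving it on replicas that fall away. These fall at a common speed, so narrow bins rarely bring them together, and they use up the population. Wide bins merge them, but a replica loses almost no weight while it is deep inside a wide bin. The rule (1) supplies enough wide bins at each scale to merge the falling replicas, and leaves most sites available for losing weight.

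We do not close the gap between $\log L$ and $\log^3L$, and we do not claim that (ii) or (iii) is sharp. The results are asymptotic, and the constants have not been tuned for practical use.

## 5. Mathematical analysis

### 5.1. Doob decomposition

Call the sites $0<x<L$ *interior*. Define
$$d(x)=\prod_{z=1}^xq_z/p_z,\qquad S(x)=\sum_{z<x}d(z),\qquad u=S/S(L).$$
Then $u$ is the probability of reaching $L$ before $0$. Since $1+4\kappa\le q_z/p_z\le1/\kappa$, at interior sites
$$KS=S,\qquad 1+c\le S(x+1)/S(x)\le C.\tag{5}$$

The mean time to go from $x$ to $x+1$ is
$$e_x=d(x)\sum_{z\le x}\frac1{p_zd(z)}\asymp d(x).$$
Hence $J=(1+\sum_{x<L}e_x)^{-1}\asymp1/S(L)$, and $\log(1/J)\asymp L$. The stationary flux across each edge points upward, which gives $\mu(x)\le C/d(x)$. Therefore
$$\mu(S)\le CL,\qquad\mu(u)\le CLJ.\tag{6}$$
The chain is aperiodic and selection is unbiased, so $\mathbb E\,\eta_t(g)\to\mu(g)$ for every $g$.

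The function $h(x)=J\sum_{z<x}e_z$ solves the Poisson equation $h-Kh=\mathbb 1_{\{L\}}-J$, and $0\le h\le CJS$. For $x<L$ its variance under $K(x,\cdot)$ is of order $J^2d(x)^2$. Averaging over $\mu$ gives the naive variance stated in Section 3.2.

**Proposition 5.** *We have*
$$\underline\sigma^2\ge c\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\sum_{j:\,\xi_t^j=L}(\omega_t^j)^2,\qquad \overline\sigma^2\le CJ^2\limsup_{t\to\infty}\mathbb E\,\eta_t(S)^2 .$$

*Proof.* The variables $\zeta_t=\eta_t(h)-\eta_{t-1}(Kh)$ are bounded martingale differences, and $T(\theta_T-J)=\sum_{t=1}^T\zeta_t+O(1)$. Thus
$$T\operatorname{Var}\theta_T=\frac1T\sum_{t=1}^T\mathbb E\zeta_t^2+o(1).$$
The upper bound follows from $\mathbb E\zeta_t^2\le\mathbb E\,\eta_t(h)^2$.

For the lower bound, keep only the variance from mutation of the children at $L-1$. Each contributes at least $c$ times its squared weight, and every particle at $L$ comes from such a child. ∎

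### 5.2. The marked line

An *ascent* is a line that arrives at $1$ from $0$ at a time $t_-\le T$, and then reaches $L$, at a time $t_+$, before returning to $0$. Let $\mathbb Q$ be the law of the simulation together with one marked ascent, obtained by weighting each ascent by its final weight and normalizing. Write $X_t$ and $w_t$ for the marked position and weight. All times in Sections 5.2–5.5 lie in $[t_-,t_+]$.

By (R1), an unfinished ascent with current weight $\omega$ and position $x$ has completions of expected total final weight $\omega u(x)$. The normalizing constant is therefore asymptotic to $T\mu(0)p_0u(1)=TJ$. The same formula describes the dynamics under $\mathbb Q$:

- The marked particle moves by the kernel $K(x,x')u(x')/u(x)$.
- The other particles move independently by $K$.
- By (R2), resampling is unchanged outside the marked particle's bin.

*With high probability* will mean with $\mathbb Q$-probability tending to $1$ as $T\to\infty$ and then $L\to\infty$, uniformly over the algorithms in Theorem 3.

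**Proposition 6.** *With high probability, the following hold for all $t$ and $k$.*

*(a) $X_{t+k}\ge X_t+ck$ if $k\ge\log^2L$. In particular, $t_+-t_-\le CL$.*

*(b) $w_{t_-}\ge L^{-3}$ and $w_{t+k}\ge L^{-5}e^{-Ck}w_t$.*

*(c) $w_tu(X_t)\ge L^{-3}\eta_t(u)$.*

*(d) $w_{t+k}\ge L^{-5}w_t$ if $[X_t-k,X_t+k]$ consists of interior sites of one bin.*

*Proof.* By (5) and strict concavity, $K\sqrt S\le(1-c)\sqrt S$ at interior sites. Hence
$$\mathbb E_{\mathbb Q}\big[S(X_{t+k})^{-1/2};\,t+k\le t_+\,\big|\,X_t\big]\le(1-c)^kS(X_t)^{-1/2}.$$
By Markov's inequality and (5), the inequality in (a), with a small enough constant, fails with probability at most $e^{-ck}$. A union bound over $k$ and the first $CL$ times proves (a).

The other parts use one estimate. Suppose that, given $\mathcal F_t$, the ascents violating a property at time $t$ have expected total final weight at most $\beta\eta_t(u)$. Sum over $t\le T+CL$ and use (6). The $\mathbb Q$-probability of a violation at any such time is then at most $CL\beta$ for large $T$.

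For (c) we may take $\beta=NL^{-3}$, since there are at most $N$ particles.

For the second part of (b), fix $k$. A particle at an interior site $x$ has at most $N$ descendants after $k$ steps, and $u\le e^{Ck}u(x)$ at each of them. So $\beta=NL^{-5}$, and we can sum over $k\le CL$. The first part of (b) fails with probability at most $CNL^{-3}$, because $u(1)\asymp J$.

For (d), take a particle of weight $\omega$ at a site $x$ such that $[x-k,x+k]$ consists of interior sites of one bin. For $k$ steps its descendants stay in that bin, so in each generation they have equal weights. Let $Z$ be the unweighted average of $u$ over them, with $Z=0$ after extinction. If $F$ is the current set of descendants, (R3) gives
$$\mathbb E\left[\frac{C_t^j}{\sum_{i\in F}C_t^i}\,\middle|\,\mathcal F_t\right]\le\frac1{|F|},\qquad j\in F,$$
with $0/0=0$. Since $u$ is harmonic, $Z$ is a supermartingale. The violating descendants therefore contribute at most $NL^{-5}\omega u(x)$ in expectation. Again $\beta=NL^{-5}$, and we sum over $k$. ∎

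We work on this event through Section 5.5. Put $G=-\log w_{t_+}$. By Proposition 5, for deterministic $\epsilon\ge1/L$,
$$G\le\epsilon L\text{ with high probability}\quad\Longrightarrow\quad\underline\sigma^2\ge cJe^{-\epsilon L}\ge J^{1+C\epsilon}.\tag{7}$$

To bound $G$, we cut $[t_-,t_+]$ into windows. The *loss* in a window $[t,t']$ is $\log(w_t/w_{t'})$. By (b), $G$ exceeds the sum of the losses by at most $3\log L$. Also, a window of at most $k$ steps, where $k\ge\log L$, loses at most $Ck$. In particular $G\le CL$.

Call a time $t$ *$s$-quiet* if $3s<X_t<L-s$ and the interval $[X_t-3s,X_t-s]$ contains no particle and does not lie in a single bin.

**Proposition 7.** *If $s\ge\log^2L$ and every time in a window is $s$-quiet, then its loss is at most $Cs$.*

*Proof.* Let $W_t\ge w_t$ be the weight above $X_t-s$. No bin holds particles on both sides of the empty interval, so selection preserves $W_t$. No particle can step across that interval, so mutation changes $W_t$ only through recycling. By (c) and (5), the weight at $L$ is at most
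$$\eta_t(u)\le L^3w_tu(X_t)\le L^3e^{-cs}W_t\le L^{-2}W_t .$$
On a window $[t,t']$ we thus have $W_{t'}\ge w_t/2$. Finally, (c) and (5) give $w_{t'}\ge L^{-3}e^{-Cs}W_{t'}$. ∎

### 5.3. Arbitrary bins

*Proof of Theorem 3(i).* Since $G\le CL$, we may assume $N\le\log L$. Put $M=\lceil\sqrt{\log L/N}\rceil$, and let $s$ be a power of $2$ in $[L^{1/3},L^{1/2}]$. Call a bin *wide* if it has more than $2s$ sites, and let $b_s$ count the wide bins. Let $\Theta_s$ count the times at which some particle lies below $X_t$ at a distance in $[s/2,4s)$.

Use windows of length $Ms$. Call a window *exceptional* if it is the last one, or if the marked particle starts it within $(M+4)s$ of $0$, of $L$, or of an endpoint of a wide bin. By (a), there are at most $C(b_s+1)$ exceptional windows.

A nonexceptional window that starts in a wide bin loses at most $5\log L$, by (d). A window consisting of $s$-quiet times loses at most $Cs$.

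In every remaining window, $[X_t-3s,X_t-s]$ contains a particle at some time $t$. That particle is more than $s$ sites from $0$. During the preceding $s/4$ steps, its ancestors were therefore below the marked particle at distances in $[s/2,4s)$. Those steps lie in the same window or the previous one. So there are at most $8\Theta_s/s$ remaining windows.

Adding the losses,
$$G\le CM\big(s(b_s+1)+\Theta_s\big)+CL/M .$$
Now sum over $s$. The bins are disjoint, so $\sum_ss(b_s+1)\le CL$. A particle counts toward at most three values of $s$ at a given time, so $\sum_s\Theta_s\le CNL$. There are at least $c\log L$ values of $s$, and hence
$$G\le\frac{CMNL}{\log L}+\frac{CL}M\le CL\sqrt{N/\log L}.$$
Apply (7). ∎

### 5.4. Single-point bins

We next pass to a frame that falls with the particles. Define $\tau$ by $\tau(0)=0$, $\tau(L)-\tau(L-1)=1$, and $K\tau=\tau-1$ at interior sites. Downward induction shows that the increments of $\tau$ lie in $[1,1/(2\kappa)]$.

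The *landing time* of a particle at site $x$ in generation $t$ is
$$y=\tau(x)+t .$$
Apart from recycling, one step changes $y$ by at most $1/\kappa$. Under $K$, the change has mean zero at interior sites. Let $Y_t$ be the landing time of the marked particle.

Let $I$ be an interval of landing times. We say that $I$ is *safe* during a time interval if $t<\min I$ and $\max I<Y_t$ throughout. Particles in a safe interval are unmarked and at interior sites, and they cannot enter or leave it by recycling.

Let $\log^3L\le s\le H\le L$. Call $t$ *busy* if $X_t\ge4s+H$ and some particle lies in $[X_t-3s,X_t-s]$. Choose one such particle, and let $I_t$ be the interval of radius $s/2$ about its landing time. By (a) and $\tau(x)\ge x$, the interval $I_t$ is safe during $[t,\min(t+H,t_+)]$.

**Proposition 8.** *Suppose every bin has at most $s$ sites. Suppose also that, for each busy $t$, the interval $I_t$ stays occupied during $[t,\min(t+H,t_+)]$. Then*
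$$G\le CL\sqrt{Ns/H}+CH .$$

*Proof.* We may assume $Ns\le H$. We have $I_t\subset[Y_t-Cs,Y_t]$, and $Y_{t+k}\ge Y_t+k$ for $k\ge\log^2L$. Thus busy times more than $Cs$ apart have disjoint intervals. A stretch of $H$ steps contains at most $N$ busy times separated in this way, because all their intervals are occupied at the last of them.

Use windows of length $M\lceil s\rceil$, where $M=\lceil\sqrt{H/(Ns)}\rceil$. At most $CNL/H$ windows contain a busy time. By (a), the times with $X_t<4s+H$ or $X_t\ge L-s$ lie within $CH$ steps of $t_-$ or $t_+$. All other times are $s$-quiet. Hence
$$G\le CMs\,\frac{NL}H+\frac{CL}M+C(H+Ms),$$
which gives the claim. ∎

*Proof of Theorem 3(iii).* Take $s=C\sqrt{L\log L}$ with $C$ large. We may assume $Ns\le L$. Put $H=L^{2/3}(Ns)^{1/3}$.

Starting from any particle, repeatedly follow the first child in its bin. Stop on reaching $0$, $L$ or the marked site. Selection does not change the position being followed, because bins are points. Its landing time is therefore a $\mathbb Q$-martingale with bounded increments.

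Apply Azuma's maximal inequality and a union bound over the at most $CNL$ starting particles. With high probability, none of these martingales moves by $s/2$ within $H$ steps. Since each $I_t$ is safe, the hypothesis of Proposition 8 holds. It gives $G\le CH$, and (7) finishes the proof. ∎

### 5.5. Bins of equal width

In a bin with several sites, merging can move weight from one site to another. The allocation might exploit this to gather up the falling particles. We show that doing so is slow.

Assume for now that all bins have at most $L^{1/4}$ sites, and put $\Delta=L^{4/5}$. Inside a safe interval, a *gap* is a subinterval of length at least $\Delta$ that stays empty during a given time interval. Neither a bin nor a single step can span a gap, so the weight between two gaps is constant. Moreover, with high probability,
$$\text{the weighted mean landing time between any two gaps moves by less than }\Delta.\tag{8}$$

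To see this, fix a starting time and two integers, representing points near the centers of the gaps. Stop when a particle comes within $\Delta/3$ of either integer, or when the interval between them ceases to be safe. Until then the weighted mean is a $\mathbb Q$-martingale with increments at most $CL^{1/4}$. By Azuma's inequality, it moves by $\Delta$ within $CL$ steps with probability at most $2\exp(-cL^{1/10})$. There are $O(L^3)$ choices, which proves (8). We work on this event.

A line *crosses* an interval if it goes from strictly on one side to strictly on the other, without recycling. We will use the following observation:
$$\begin{gathered}\text{if $3(N+1)$ disjoint safe closed intervals are not crossed during $[t',t'']$,}\\ \text{then one of them stays empty during $[t',t'']$.}\end{gathered}\tag{9}$$
Indeed, group them into consecutive triples. The convex hull of some triple is empty at time $t'$. To reach the middle interval of that triple, a line would have to cross one of the other two.

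**Proposition 9.** *Let $|I|\ge\Delta(800N^2)^k$ for an integer $k\ge0$. If $I$ is safe and is crossed during $[t',t'']$, then*
$$\#\{(t,j):\ t'<t<t'',\ \tau(\xi_t^j)+t\in I\}\ge\frac\kappa2\Big(\frac32\Big)^k|I| .$$

*Proof.* The bound on the step size gives the case $k=0$. Let $k\ge1$ and fix a crossing line. We take it to move to the right, the other case being symmetric.

Cut $I$ into $720N^2$ equal pieces, and call the central $90\%$ of each a *cell*. Cells have length $|I|/(800N^2)$. For each cell, let $t_{\rm out}$ be the first time the fixed line is to its right, and $t_{\rm in}$ the last earlier time it is to its left. The cells are more than one step apart, so $t_{\rm out}$ for one cell is at most $t_{\rm in}$ for the next. Call a cell *single* if no line crosses it during $[t',t_{\rm in}]$ or during $[t_{\rm out},t'']$.

We claim that at most $72N^2$ cells are single. Group the single cells, in order, into blocks of $3(N+1)$. By (9), each block $B$ contains two gaps, which may coincide:

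- $E^-(B)$ is empty from $t'$ until $t_{\rm in}$ of the first cell of $B$;
- $E^+(B)$ is empty from $t_{\rm out}$ of the last cell of $B$ until $t''$.

Take four consecutive blocks $B_1,\dots,B_4$ whose convex hull is empty at time $t'$. Let $t_1$ and $t_3$ be the times at which the fixed line finishes crossing $B_1$ and $B_3$. At time $t_1$, the region from $E^-(B_2)$ to $E^-(B_4)$ is still empty.

Both $E^+(B_1)$ and $E^-(B_4)$ are gaps during $[t_1,t_3]$. At time $t_1$, the particles between them include the fixed line and all lie to the left of $E^-(B_2)$. By (8), at time $t_3$ some particle between these gaps still lies to the left of $B_3$. There is thus positive weight between $E^+(B_1)$ and $E^+(B_3)$, and it stays there until $t''$.

So the hull of any four consecutive blocks is occupied at time $t'$ or at time $t''$. There are at most $2N$ disjoint such hulls. The number of single cells is therefore less than $12(N+1)(2N+1)\le72N^2$, as claimed.

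Hence at least $90\%$ of the cells are crossed twice, in time intervals with disjoint interiors. Apply the induction hypothesis to each of these crossings, and note that $2\cdot0.9\cdot0.9>3/2$. ∎

*Proof of Theorem 3(ii).* Suppose first that the common width exceeds $L^{1/4}$. Use windows of length $\lceil L^{1/8}\rceil$. By (a), part (d) of Proposition 6 applies to all but $CL^{3/4}$ of them. So $G\le CL^{7/8}\log L$, which suffices.

Now suppose the width is at most $L^{1/4}$. Set
$$s_0=L^{9/10},\qquad k=\left\lfloor\frac{\log L}{10\log(800N^2)}\right\rfloor,\qquad H=\frac{\kappa}{2N}\Big(\frac32\Big)^ks_0,\qquad s=12(N+1)s_0 .$$
Then $H\le L^{0.91}$. By Proposition 9, crossing a safe interval of length $s_0$ takes more than $H$ steps.

Assume $Ns\le H$, and let $t$ be busy. Inside $I_t$, place $3(N+1)$ disjoint intervals of length $s_0$ on each side of the chosen particle. By (9), there is a gap on each side until time $\min(t+H,t_+)$. So $I_t$ stays occupied, and Proposition 8 gives
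$$G\le CLN^{3/2}(2/3)^{k/2}+CL^{0.91}\le CL\cdot N^2L^{-c/\log N}.$$
If $Ns>H$, the same bound follows from $G\le CL$. Apply (7). ∎

### 5.6. Counting the occupied bins

We return to the original probability measure and analyze Algorithm 2. The first step uses only (2) and (4).

**Proposition 10.** *Fix $\alpha$, $n$, $C_1$ and a positive integer $C_2$. Let $N=\lceil A\log^3L\rceil$ with $A$ sufficiently large. For large $L$ and every $t_0\ge L$, the probability that more than $\alpha L$ generations in $[t_0,t_0+C_2L)$ are crowded is at most $e^{-C_1L}$.*

*Proof.* In this proof, $C$ may depend on $\kappa,\alpha,n,C_1,C_2$, but not on $A$. Put $\delta=\kappa2^{-m}/96$, so that $\delta^{-1}\le C\log L$. Define $j_0$ by $N/8<n2^{j_0+1}\le N/4$, and put $j_1=\ell-m-1$. We use the scales $j_0\le j\le j_1$.

Consider a particle $i$ at a time $t'$. Follow all its descendant lines for $2^{j+1}$ steps, stopping each at its first visit to $\{0,L\}$. Let $V_i$ be the largest deviation of their landing times from that of $i$. Call $i$ *erratic* at scale $j$ if $V_i>\delta2^j$, and put
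$$D_j(t')=\sum_{i\text{ erratic}}\frac{V_i}{\delta2^j}.$$

*Step 1: a pathwise bound.* Fix $t$, and let $t_{(j)}$ be the multiple of $2^j$ with $2^j\le t-t_{(j)}<2^{j+1}$. Let $\mathcal A_j$ be the set of ancestors, at time $t_{(j)}$, of the particles outside bin $0$ at time $t$. By (2), bin $0$ contains $[0,2^{j_1+1}]$. So these ancestral lines avoid $0$ and $L$ during $[t_{(j)},t)$.

Write $a=2^j$. Consider a group of $k$ nonerratic members of $\mathcal A_j$ whose landing times lie in an interval of length $4\delta a$. From each, choose a line that ends outside bin $0$ at time $t$. For $a$ steps these lines stay within $6\delta a$ sites of one another, and each descends at least $\kappa a$ sites.

Choose an integer $e$ with $\kappa a/4<2^e\le\kappa a/2$. For large $L$ we have $e\ge m+2$. The first of the lines passes through an interval $[z,z+2^{e-m}]$ as in (2), whose length is at least $24\delta a$. It spends at least $\delta a$ steps in the middle half. At each of those steps all $k$ lines are in one bin, and each has a child.

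If several disjoint groups are in one bin, that bin's value of $N_t(r)-1$ is at least the sum of their values of $k-1$. Summing (4) over the $a$ steps therefore gives $\sum(k-1)\le n/\delta$ for any collection of disjoint groups. It follows that if $M$ intervals of length $4\delta a$ cover the landing times in $\mathcal A_j$, then
$$|\mathcal A_j|\le M+n/\delta+D_j(t_{(j)}).$$

For $j<j_1$, cover the descendants of each member of $\mathcal A_{j+1}$ separately. This gives $M\le|\mathcal A_{j+1}|+D_{j+1}(t_{(j+1)})$. For $j=j_1$, cover all possible landing times, with $M\le C\delta^{-2}$. Finally, (4) shows that at most $|\mathcal A_{j_0}|+n2^{j_0+1}$ particles lie outside bin $0$ at time $t$. The number of occupied bins is thus at most
$$N/4+C\log^2L+2\sum_jD_j(t_{(j)}).$$
For large $L$ we conclude that
$$t\text{ crowded}\quad\Longrightarrow\quad\sum_jD_j(t_{(j)})\ge N/4 .\tag{10}$$

*Step 2: erratic particles.* Fix $a=2^j$ and $t'$, and put $\lambda=\kappa^2\delta/2$. Give each particle $i$ at time $t'$ an auxiliary mass $1$. At each selection, divide a parent's mass equally among its children. With $y_i$ the initial landing time, define
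$$Z_i(k)=e^{-k\lambda^2/(2\kappa^2)}\sum\text{mass}\cdot\cosh\big(\lambda(y-y_i)\big).$$
The sum is over descendants after $k$ steps whose lines have not visited $\{0,L\}$ at an earlier step.

Selection cannot increase $Z_i$. By Hoeffding's lemma, mutation does not increase its conditional expectation, and different families mutate independently. Hence any product of the $Z_i$, each stopped at its own stopping time, is a supermartingale.

Put $Z_i^*=\max_{k\le2a}Z_i(k)\ge1$. Stopping each $Z_i$ when it exceeds a level $z_i\ge1$ gives, for any set $F$ of indices,
$$\mathbb P\big(Z_i^*>z_i\text{ for all }i\in F\,\big|\,\mathcal F_{t'}\big)\le\prod_{i\in F}z_i^{-1}.$$
Write $\sqrt{Z_i^*}=1+\int_1^\infty\mathbb 1_{Z_i^*>z}\,dz/(2\sqrt z)$ and expand the product over $i$. For $\Xi(t')=\sum_i\log Z_i^*$, this yields
$$\mathbb E\big[e^{\Xi(t')/2}\,\big|\,\mathcal F_{t'}\big]\le2^N .\tag{11}$$

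Let $k_i$ be the sum of $(\text{number of children}-1)^+$ over family $i$ during the $2a$ steps. Every mass in that family is at least $2^{-k_i}$, and $\sum_ik_i\le2na$ by (4). If $i$ is erratic, then
$$Z_i^*\ge2^{-k_i-1}e^{\lambda V_i-\lambda\delta a/2}\ge2^{-k_i-1}e^{\lambda V_i/2}.$$
Taking logarithms and summing over the erratic particles,
$$aD_j(t')\le\frac4{\kappa^2\delta^2}\big(\Xi(t')+2na+N\big).\tag{12}$$

*Step 3: summing over time.* As $t$ ranges over $[t_0,t_0+C_2L)$, the time $t_{(j)}$ takes at most $CL/a$ values $t'$, each at most $a$ times. Alternate values have nonoverlapping windows of length $2a$.

Iterate (11) along each of the two alternating subsequences, and apply Cauchy–Schwarz. Since $N/a\le16n$, we get $\mathbb E\exp\big(\sum_{t'}\Xi(t')/4\big)\le e^{CL}$. So $\sum_{t'}\Xi(t')\le CL$, except with probability at most $e^{-C_1L}/\ell$.

By (12) and a union bound over $j$, with probability at least $1-e^{-C_1L}$,
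$$\sum_t\sum_jD_j(t_{(j)})\le C\ell\delta^{-2}L\le CL\log^3L .$$
By (10), at most $CL/A$ generations are then crowded. Take $A\ge C/\alpha$. ∎

### 5.7. Variance of Algorithm 2

*Proof of Theorem 4.* We use two importance functions. One is nearly constant on each bin, and the other contracts under $K$.

Let $b_r$ be the rightmost site of bin $r$. Define
$$\bar d(x)=\frac{v(r)\,d(x)}{d(b_r)}\quad\text{for $x$ in bin }r,\qquad g_0(x)=1+\sum_{z<x}\bar d(z).$$
On bin $r$, the ratio $\bar d/d$ is the product of $p_z/q_z$ over the sites $z\le b_r$ that are not leftmost in their bins. It is thus nonincreasing and lies in $[\kappa^{2\alpha L},1]$. The sum of $\bar d$ over bin $r$ lies between $v(r)$ and $Cv(r)$, and the ratios $v(r+1)/v(r)$ lie in $[1+4\kappa,1/\kappa]$. Consequently,
$$Kg_0\le g_0+1,\qquad\kappa^{2\alpha L}S\le g_0\le1+S,\qquad g_0\asymp v(r)\text{ on bin }r .\tag{13}$$

Let $g_1=(1+S)^{1-\alpha}$. By (5) and strict concavity, there is $\rho=\rho(\kappa,\alpha)\in(0,1)$ with $Kg_1\le(1-\rho)g_1+2$. Also $K(g_0g_1)\le Cg_0g_1$.

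Put $\Phi_t=\eta_t(g_0)\eta_t(g_1)$. Given $\mathcal F_t$, the mutated children are independent, and those from one bin are identically distributed. Bounding each covariance by the expectation of the product,
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\eta_t(Kg_0)\,\eta_t(Kg_1)+C\sum_r\frac{\omega_t(r)v(r)}{N_t(r)}\,\eta_t(g_1\mathbb 1_{\text{bin }r}).$$
By (3) and (13), the fraction is at most $C\eta_t(g_0)/n_t$. So, with $C_0$ depending only on $\kappa$,
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Big(1-\rho+\frac{C_0}{n_t}\Big)\Phi_t+C\eta_t(1+S).\tag{14}$$

Choose $n\ge2C_0/\rho$. Choose $C_1$ so that $\Phi_t\le e^{C_1L}$ always holds, and an integer $C_2$ with $(1-\rho/2)^{C_2}\le e^{-C_1}$. Then take $A$ from Proposition 10.

Let $\Gamma_t$ count the crowded generations in $[t_0,t)$, and put $\Lambda=2(1+C_0)$. For large $t_0$, (14) and (6) give
$$\mathbb E\big[\Phi_{t+1}\Lambda^{-\Gamma_{t+1}}\big]\le(1-\rho/2)\,\mathbb E\big[\Phi_t\Lambda^{-\Gamma_t}\big]+CL .$$
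Iterate this up to $t=t_0+C_2L$. Splitting according to whether $\Gamma_t\le\alpha L$, Proposition 10 yields
$$\limsup_{t\to\infty}\mathbb E\,\Phi_t\le\Lambda^{\alpha L}(1+CL/\rho)+1 .$$

Finally, $S\le e^{C\alpha L}\min(g_0,g_1)$, so $\eta_t(S)^2\le e^{C\alpha L}\Phi_t$. By Proposition 5, for large $L$,
$$\overline\sigma^2\le J^2e^{C\alpha L}\le J^{2-C'\alpha},$$
where $C'$ depends only on $\kappa$. Choose $\alpha\le\gamma/C'$. ∎

## References

[1] D. Aristoff, *Analysis and optimization of weighted ensemble sampling*, ESAIM Math. Model. Numer. Anal., 52 (2018).

[2] D. Aristoff, *An ergodic theorem for the weighted ensemble method*, J. Appl. Probab., 59 (2022).

[3] D. Aristoff, J. Copperman, G. Simpson, R. J. Webber, and D. M. Zuckerman, *Weighted ensemble: Recent mathematical developments*, J. Chem. Phys., 158 (2023).

[4] D. Aristoff and D. M. Zuckerman, *Optimizing weighted ensemble sampling of steady states*, arXiv:1806.00860. We refer to the early version, which uses systematic resampling and a synthetic variance.

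[5] C. H. Bennett, *Time/space trade-offs for reversible computation*, SIAM J. Comput., 18 (1989).

[6] J. Blocki, B. Holman, and S. Lee, *The impact of reversibility on parallel pebbling*, EUROCRYPT 2025.

[7] Y. Cai and P. Dupuis, *Analysis of an interacting particle method for rare event estimation*, Queueing Syst., 73 (2013).

[8] F. Cérou, S. Martel, and M. Rousset, *Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics*, arXiv:2212.04750.

[9] T. Dean and P. Dupuis, *Splitting for rare event simulation: A large deviation approach to design and analysis*, Stochastic Process. Appl., 119 (2009).

[10] A. Guyader, N. Hengartner, and E. Matzner-Løber, *Simulation and estimation of extreme quantiles and extreme probabilities*, Appl. Math. Optim., 64 (2011).

[11] G. A. Huber and S. Kim, *Weighted-ensemble Brownian dynamics simulations for protein association reactions*, Biophys. J., 70 (1996).

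[12] R. Lyons, R. Pemantle, and Y. Peres, *Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes*, Ann. Probab., 23 (1995).

[13] R. J. Webber, D. Aristoff, and G. Simpson, *A splitting method to reduce MCMC variance*, arXiv:2011.13899.
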